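# How Many Tasks Is Noise Worth? A Sharp Threshold for Near-Optimal Multi-task Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that classifies noisy evidence optimally must represent the $D$ latent factors behind it, provided it solves $N\ge D$ spanning tasks and the noise level $\sigma$ is positive (Vafidis et al., 2025). That guarantee treats all positive noise levels alike, and it requires exact optimality. We ask how many tasks a given amount of noise can replace when the agent's cross-entropy is only within $\varepsilon$ of optimal. For Gaussian latents in high dimension and small $\varepsilon$, the two conditions merge into one sharp threshold,
$$N\cdot\operatorname{erf}\Big(\sigma\sqrt{\log(1/\varepsilon)/t}\Big)\ \ge\ D,$$
where $t$ is the number of observations. Above it, random tasks force every such agent to encode the latents, and we find the exact exponent of the decoding error. Below it, no choice of affine tasks does so, and for random tasks we compute the worst-case error exactly. The threshold determines an optimal noise level and persists for uniformly distributed latents. For any fixed spanning set of tasks we also obtain the exact exponent. With $N$ equally spaced boundaries in the plane, it depends on noise and tasks only through $\sigma/\sin(\pi/N)$.

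## 1 Introduction

What does good performance reveal about an agent's model of the world? Vafidis et al. (2025) give an answer for evidence accumulation. The confidence of an optimal classifier measures the distance from its estimate of the latent state to a decision boundary. Distances to $D$ independent boundaries locate that estimate, so the agent's state must contain it. Noise is essential, since without it every confidence is 0 or 1.

Their theorem requires the same number of tasks at every $\sigma>0$. Their experiments behave differently: with more noise, networks trained on three tasks generalize as well as networks trained on twelve. This suggests an exchange rate between noise and tasks.

The exchange rate appears once the agent is allowed a small excess loss $\varepsilon$. Reporting confidence $1-10^{-6}$ when the correct value is $1-10^{-12}$ costs almost nothing, so an agent can ignore its distance from remote boundaries. Noise determines how many boundaries remain relevant. We show that, asymptotically, no near-optimal agent can lose more than one that ignores these distances.

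**Contributions.**

- We compute the worst-case decoding error over all near-optimal agents for random tasks in high dimension, and locate the threshold at which it vanishes.
- We prove that no choice of affine boundaries has a lower threshold, and derive the optimal noise level.
- For every fixed spanning set of tasks, in any dimension, we find the exact exponent relating excess loss to decoding error.
- We extend the guarantees to arbitrary priors and noise with i.i.d. coordinates. Under Gaussian noise, the threshold is exact for every such prior of finite differential entropy.

### 1.1 Related work

Johnston & Fusi (2023) observed that multi-task training produces abstract representations. Vafidis et al. (2025) proved a guarantee for optimal agents. They also treat output errors that are independent and have mean zero, whereas we allow any errors of small loss.

Linear identifiability theorems likewise assume an exact fit (Roeder et al., 2021). Nielsen et al. (2025) showed that they can fail at arbitrarily small KL divergence. Nielsen et al. (2026) recover a bound when all predicted probabilities stay away from zero, which is not the case in evidence accumulation. Our Lemma B.1(ii) is a version of their inequality with clipping in place of that assumption. Richens et al. (2025) and Nayebi (2026) extract world models from low-regret agents using families of diagnostic goals. We determine, with matching bounds, how many tasks are needed.

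Our proofs pass through recovery from clipped measurements. Alharbi et al. (2024) show that exact recovery on a ball is equivalent to the unclipped measurement vectors spanning the space at every point. Abdalla et al. (2025) prove uniform stability for random measurements. Equation (3) below is a replica-symmetric equation of the kind established for generalized linear models by Barbier et al. (2019). We derive it directly, by a cavity argument that uses log-concavity, as in Shcherbina & Tirozzi (2003) and Barbier et al. (2022). Such formulas describe one known channel. Our contribution is that this one gives the worst case over all agents of small loss.

## 2 Problem formulation

**Multi-task classification.** We use the paradigm of Vafidis et al. (2025). An agent observes an injective function of each of $X(1),\dots,X(t)$, where $X(j)=x^*+\sigma\mathcal N(0,I_D)$. It predicts the labels $y_i=\mathbf 1\{c_i^\top x^*>b_i\}$ for $i=1,\dots,N$, with $N\ge D$. The unit vectors $c_i$ form the rows of $C$.

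We take $x^*\sim\mathcal N(0,I_D)$, and treat other priors in Theorem 3.4. Let $\mu(t)$ be the sample mean, and put
$$s=\frac{\sigma}{\sqrt t},\qquad u=\frac{\mu(t)}{\sqrt{1+s^2}}\sim\mathcal N(0,I_D),\qquad k=Cu-\sqrt{1+s^2}\,b .$$
Given the observations, $\sqrt{1+s^2}\,x^*\sim\mathcal N(u,s^2I_D)$. The optimal confidences are therefore $Y_i^*=\Phi(k_i/s)$, where $\Phi$ is the normal CDF.

**Near-optimal agents.** The agent's state $Z$ at time $t$ may be any randomized function of the observations. Its outputs are $\hat Y=g(Z)\in[0,1]^N$, for any readout $g$. Its *regret* is its excess cross-entropy per task,
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{kl}(Y_i^*,\hat Y_i),$$
where $\mathrm{kl}$ is the binary relative entropy. The agent is *$\varepsilon$-optimal* if its regret is at most $\varepsilon\in(0,1)$.

**Criterion for representing the latents.** Define
$$\operatorname{mmse}(u\mid Z)=\frac1D\,\mathbb E\|u-\mathbb E[u\mid Z]\|^2,\qquad \Delta=\sup_{\varepsilon\text{-optimal agents}}\operatorname{mmse}(u\mid Z).$$
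Thus $\Delta$ is the largest fraction of the variance of $\mu(t)$ that an $\varepsilon$-optimal agent can fail to encode. The worst-case squared error per coordinate in decoding $x^*$ is
$$\mathcal E=\frac{s^2+\Delta}{1+s^2}.\tag{1}$$
We allow arbitrary decoders, because small regret alone guarantees nothing about linear ones (Appendix A.1).

By *random tasks* we mean that $b=0$ and the $c_i$ are independent and uniform on the sphere. In that case the agent and the decoder know $C$, and expectations include $C$. When $D\to\infty$ with $N/D\to\alpha<\infty$ and with $s,\varepsilon$ fixed, we write $\Delta^+$ and $\Delta^-$ for the upper and lower limits of $\Delta$, and similarly $\mathcal E^\pm$.

## 3 Theoretical results

Noise, time and regret enter through the *confidence range* $\rho$:
$$\rho=s\sqrt{2\log(1/\varepsilon)},\qquad p(\rho)=2\Phi(\rho)-1=\operatorname{erf}\Big(\sigma\sqrt{\log(1/\varepsilon)/t}\Big).\tag{2}$$
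Let $G$ be standard normal with density $\phi$, and let $\psi(a)=\mathbb E[G-a\mid G>a]$. If $\alpha p(\rho)\ge1$, set $v^*(\alpha,\rho)=0$. Otherwise let $v^*(\alpha,\rho)$ be the unique solution in $(0,1)$ of
$$1-v=\alpha\Big[p(\rho)+2\phi(\rho)\sqrt v\;\mathbb E\,\psi\big(\sqrt v\,\rho+\sqrt{1-v}\,G\big)\Big].\tag{3}$$
Existence and uniqueness follow from Lemma B.5.

**Theorem 3.1 (Noise–Task Threshold Theorem).** *In points 1 and 2 the tasks are random, $N/D\to\alpha$, and then $\varepsilon\to0$ with $\rho>0$ held fixed.*

1. *We have $\Delta^\pm\to v^*(\alpha,\rho)$. In particular, **every near-optimal agent encodes $\mu(t)$ if and only if $\alpha p(\rho)\ge1$**. The inequality $\Delta^-\ge v^*(\alpha,\rho)$ holds for every $\varepsilon$.*

2. *If $\alpha p(\rho)>1$ and $\rho_c$ solves $\alpha p(\rho_c)=1$, then*
$$\Delta^\pm=\varepsilon^{\,1-\rho_c^2/\rho^2+o(1)}.$$
*The lower bound holds for every sequence of affine tasks with $N/D\to\alpha$.*

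3. *For all $D,N,s,\varepsilon$ and all affine tasks, if $Np(\rho)\le(1-\gamma)D$ with $\gamma>0$, then*
$$\Delta\ge10^{-3}\,\gamma^3\,(D/N)^2 .$$

*Proof.* Point 3 is proved in Appendix B.2, point 2 in B.3, and point 1 in B.4. ∎

The idea is that an $\varepsilon$-optimal agent must know the distances $k_i$ clipped to about $[-\rho,\rho]$, and need not know more. About $Np(\rho)$ distances escape clipping on each trial, and this count replaces $N$ in the condition $N\ge D$. Formally, $\varepsilon=0$ gives $p=1$ and $\sigma=0$ gives $p=0$, which recovers both conditions of Vafidis et al.

More noise widens the confidence range but degrades the evidence. The best compromise lies at the threshold.

**Corollary 3.2 (Optimal noise).** *Let $\alpha>1$. The infimum of $\mathcal E^\pm$ over all noise levels and all sequences of affine tasks is*
$$(1+o(1))\,\frac{\operatorname{erf}^{-1}(1/\alpha)^2}{\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
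*Random tasks attain it asymptotically, at a noise level $\sigma=(1+o(1))\operatorname{erf}^{-1}(1/\alpha)\sqrt{t/\log(1/\varepsilon)}$.*

*Proof.* Write $L=\log(1/\varepsilon)$, so that $s^2=\rho^2/(2L)$. For any $\rho>\rho_c$, point 2 and (1) give $L\mathcal E^\pm\to\rho^2/2$ for random tasks.

Conversely, fix $\rho_0<\rho_c$ and take any tasks. If $\rho\le\rho_0$, point 3 bounds $\mathcal E^-$ below by a positive constant. If $\rho>\rho_0$, then $\mathcal E^-\ge s^2/(1+s^2)\ge(1-o(1))\rho_0^2/(2L)$. Finally, $\rho_c^2/2=\operatorname{erf}^{-1}(1/\alpha)^2$. ∎

**Fixed sets of tasks.** In a fixed dimension, the arrangement of the boundaries matters. Suppose $C$ has rank $D$, and define
$$\kappa=\max_{\|\theta\|=1}\ \min_{B}\ \max_{i\in B}|c_i^\top\theta|\ \in(0,1],$$
where $B$ ranges over the sets of tasks whose normals form a basis. This is the critical saturation level of Alharbi et al. (2024).

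**Theorem 3.3 (Exchange Rate Theorem).** *For fixed affine tasks of rank $D$, and fixed $\sigma>0$ and $t$,*
$$\Delta=\varepsilon^{\,\sigma^2/(\sigma^2+t\kappa^2)+o(1)}\qquad(\varepsilon\to0).$$

*Proof.* See Appendix B.5. ∎

If $N=D$, taking $\theta=c_1$ shows that $\kappa=1$. The exponent then equals the Bayes error $s^2/(1+s^2)$, so better evidence gives a weaker guarantee.

For $N$ equally spaced lines through the origin of the plane, the angle from a direction to its second nearest line has maximum $\pi/N$. Hence $\kappa=\sin(\pi/N)$. At fixed $t$ the exponent depends only on $\sigma/\sin(\pi/N)$: **for large $N$, doubling the noise is worth doubling the number of tasks.**

**Robustness of results.** Now suppose only that the tuples $(x_j^*,X_j(1),\dots,X_j(t))$ are i.i.d. across coordinates $j$, with a law not depending on $D$, and that $x_j^*$ has mean 0 and variance 1. Let $m$ be the posterior mean of $x^*$. Define $s\in(0,\infty)$ by $\mathbb E m_j^2=1/(1+s^2)$, and put $u=\sqrt{1+s^2}\,m$. These definitions agree with the earlier ones in the Gaussian case. Regret is measured against the true posterior probabilities $Y_i^*$.

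**Theorem 3.4 (General priors and noise).** *Take random tasks and any family of such models with $s=\rho/\sqrt{2\log(1/\varepsilon)}$.*

1. *The upper bounds on $\Delta^+$ in points 1 and 2 of Theorem 3.1 hold.*
2. *Suppose the noise is additive Gaussian and the prior is fixed, with finite differential entropy. If $\alpha p(\rho)<1$, then $\Delta^-$ stays bounded away from zero. If $\alpha p(\rho)>1$, the exponent in Theorem 3.1 is exact.*

*Proof.* See Appendix B.6. ∎

After rescaling, point 2 covers the uniform prior on a cube used by Vafidis et al.

## 4 Discussion

### 4.1 Implications for representation learning

**Noise in place of tasks.** By Theorem 3.3, three planar tasks match the exponent of twelve when the noise is larger by a factor $\sin(\pi/3)/\sin(\pi/12)\approx3.3$. This agrees in direction with Figure 5c of Vafidis et al., although that figure measures linear probes on particular networks.

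**The cost of few tasks.** At a fixed ratio $N/D$, even the best tasks and the best noise level guarantee a squared error only of order $1/\log(1/\varepsilon)$. Halving it requires squaring the regret. For large $N/D$, the same gain comes from multiplying the number of tasks by $\sqrt2$.

### 4.2 Implications for neuroscience

Longer trials can make behavior less informative about the representation. With $\sigma$, $\varepsilon$ and $N/D$ given, the threshold is crossed at
$$t^*=\frac{\sigma^2\log(1/\varepsilon)}{\operatorname{erf}^{-1}(D/N)^2}.$$
In the regime of Theorem 3.1, every near-optimal agent decodes $x^*$ at the Bayes rate before $t^*$. After $t^*$, some lose a constant fraction of its variance. To infer a $D$-dimensional representation from performance alone, an experiment should leave the subject in measurable doubt about at least $D$ decisions per trial.

## References

- P. Abdalla, D. Freeman, J. P. G. Ramos, M. A. Taylor. On sharp stable recovery from clipped and folded measurements. arXiv:2506.20054, 2025.
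- W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. arXiv:2402.03237, 2024.
- A. Atalik, A. Köse, M. Gastpar. Differential entropy of the conditional expectation under Gaussian noise. *IEEE Information Theory Workshop*, 2021.
- D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- J. Barbier, D. Panchenko, M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Information and Inference*, 2022.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
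- N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- W. J. Johnston, S. Fusi. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications*, 2023.
- A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.
- B. M. G. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? arXiv:2506.03784, 2025.
- B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- J. Richens, D. Abel, A. Bellot, T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.
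- G. Roeder, L. Metz, D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.
- M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.*, 2003.
- P. Vafidis, A. Bhargava, A. Rangel. Disentangling representations through multi-task learning. *ICLR*, 2025. arXiv:2407.11249.
- Y. Wang. Random matrices and erasure robust frames. *J. Fourier Anal. Appl.*, 2018.

## A Supplementary materials

### A.1 Linear decoders

Let $Z$ be the logits of an optimal agent with sigmoid readout. With probability $\eta^3$, add independent $\mathcal N(0,\eta^{-4}I_N)$ noise to $Z$. Cross-entropy is 1-Lipschitz in each logit, so the regret is at most $\eta$. The covariance of $Z$ gains $\eta^{-1}I_N$, while its covariance with $u$ is unchanged. The variance explained by the best affine decoder therefore tends to zero with the regret.

### A.2 Limitations and future directions

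Our results concern the information in the state at decision time, in the worst case over agents. Trained networks may do better, and we report no experiments. The high-dimensional statements take $D\to\infty$ before $\varepsilon\to0$. For non-Gaussian models, $v^*$ is proved only as an upper bound. Point 3 of Theorem 3.1, Corollary 3.2 and Theorem 3.3 use the Gaussian prior.

## B Theoretical Derivations

**High-level summary of proof.** We first reduce small regret to knowledge of clipped distances (B.1). An entropy argument shows that too few unclipped distances leave $u$ undetermined (B.2). Enough of them determine it stably (B.3). We then compute the error left by clipped distances, and show that arbitrary small perturbations of them do not increase it (B.4). Sections B.5 and B.6 treat fixed tasks and general models.

**Notation.** We write $[z]_\rho=\max(-\rho,\min(z,\rho))$, applied coordinatewise. Logarithms are natural, and $o_D(1)$ tends to zero as $D\to\infty$. Every mmse is conditional on $C$. A square contains its inscribed disc, so a planar Gaussian comparison gives
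$$4\Phi(a)(1-\Phi(a))=1-p(|a|)^2\le e^{-a^2/2}.\tag{4}$$

### B.1 Single decision boundary

**Lemma B.1.** *For $\beta>0$ and $a,a'\in[-\infty,\infty]$:*

*(i) $\mathrm{kl}\big(\Phi(a),\Phi([a]_\beta)\big)\le-\log\Phi(\beta)<e^{-\beta^2/2}$.*

*(ii) $([a]_\beta-[a']_\beta)^2\le2\pi e^{\beta^2/2}\,\mathrm{kl}\big(\Phi(a),\Phi(a')\big)$.*

*Proof.* (i) The divergence vanishes for $|a|\le\beta$ and is largest at $a=\pm\infty$, where it equals $-\log\Phi(\beta)$. Also $-\log\Phi(\beta)<2(1-\Phi(\beta))\le e^{-\beta^2/2}$.

(ii) Write $\Phi(a)=\sin^2\theta(a)$ with $\theta(a)\in[0,\pi/2]$. Jensen's inequality gives
$$\mathrm{kl}\big(\Phi(a),\Phi(a')\big)\ge-2\log\cos\big(\theta(a)-\theta(a')\big)\ge\big(\theta(a)-\theta(a')\big)^2 .$$
The function $\theta$ is increasing. By (4), on $[-\beta,\beta]$ its squared derivative satisfies
$$\frac{\phi(a)^2}{4\Phi(a)(1-\Phi(a))}\ge\frac{e^{-\beta^2/2}}{2\pi}.\qquad∎$$

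The *clipped agent at level $\rho_0$* stores $[k]_{\rho_0}$ and outputs $\Phi([k]_{\rho_0}/s)$. By (i) and (2), its regret is less than
$$e^{-\rho_0^2/2s^2}=\varepsilon^{\rho_0^2/\rho^2}.\tag{5}$$

Conversely, take any $\varepsilon$-optimal agent and any $\rho_1>0$. By (ii), the function $z=[s\Phi^{-1}(\hat Y)]_{\rho_1}$ of its state satisfies
$$\operatorname{err}(z):=\frac1N\,\mathbb E\big\|z-[k]_{\rho_1}\big\|^2\le2\pi s^2\varepsilon\,e^{\rho_1^2/2s^2}=2\pi s^2\,\varepsilon^{1-\rho_1^2/\rho^2}.\tag{6}$$

### B.2 Multiple decision boundaries: below the threshold

**Lemma B.2.** *Let the law of $w$ have relative entropy $K$ with respect to $\mathcal N(0,I_D)$. Let $S$ be a finite-valued function of $w$, with entropy $H(S)$. Attach an orthogonal projection $\Pi_a$ to each value $a$ of $S$. Then for every estimator $\hat w=\hat w(S,\Pi_Sw)$ and every $\lambda>0$,*
$$\lambda\,\mathbb E\|w-\hat w\|^2\ge(D-\mathbb E\operatorname{rank}\Pi_S)\log(1+\lambda)-2K-2H(S).$$

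*Proof.* Put $F_a(w)=\frac\lambda2\|w-\hat w(a,\Pi_aw)\|^2$. Integrating first along $\ker\Pi_a$, where $\hat w$ is constant, gives
$$\int e^{-F_a}\,d\mathcal N(0,I_D)\le(1+\lambda)^{-(D-\operatorname{rank}\Pi_a)/2}.$$
Let $K_a$ be the relative entropy of the law of $w$ given $S=a$. The Gibbs variational inequality gives
$$\mathbb E[F_a\mid S=a]+K_a\ge\tfrac12(D-\operatorname{rank}\Pi_a)\log(1+\lambda).$$
Average over $a$, using $\mathbb E K_S=K+H(S)$. ∎

**Lemma B.3.** *For any affine tasks with $Np(\rho_0)\le(1-\gamma)D$,*
$$\operatorname{mmse}(u\mid[k]_{\rho_0})\ge10^{-3}\gamma^3(D/N)^2 .$$

*Proof.* Put $\tau=\gamma D/(12N)\le1/12$. Write $u=\sqrt{1-\tau^2}\,u_0+\tau w$, with $u_0$ and $w$ independent standard Gaussian vectors. Let $S$ list the $2N$ indicators of the events $k_i\ge\rho_0$ and $k_i\le-\rho_0$. Let $\Pi_S$ project onto the span of the $c_i$ with $|k_i|<\rho_0$.

Then $[k]_{\rho_0}$ is a function of $(u_0,S,\Pi_Sw)$. Each $k_i$ is normal with variance 1, so $\mathbb E\operatorname{rank}\Pi_S\le Np(\rho_0)\le(1-\gamma)D$.

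Given $u_0$, each indicator has success probability $\Phi(A/\tau)$, where $A$ is normal with variance $1-\tau^2$. A Bernoulli($q$) variable has entropy at most $2\sqrt{q(1-q)}$. By (4), each indicator thus has conditional entropy at most
$$\mathbb E\,e^{-A^2/4\tau^2}\le\frac{\sqrt2\,\tau}{\sqrt{1-\tau^2}}\le\frac32\tau .$$
Hence $H(S\mid u_0)\le3N\tau=\gamma D/4$.

Apply Lemma B.2 given $u_0$, with $K=0$ and $\lambda=1$, and average. The mmse is at least $\tau^2\gamma(\log2-\frac12)\ge10^{-3}\gamma^3(D/N)^2$. ∎

*Proof of Theorem 3.1, point 3.* By (5), the clipped agent at level $\rho$ is $\varepsilon$-optimal. Apply Lemma B.3. ∎

### B.3 Multiple decision boundaries: above the threshold

In the propositions of this section and the next, the tasks are random, $N/D\to\alpha$, and $k=Cu$, where $u\sim\mathcal N(0,I_D)$ is independent of $C$. The vector $z$ may depend on $(C,u)$ in any way, and $\operatorname{err}(z)$ is defined at level $\rho_1$ as in (6).

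**Proposition B.4.** *If $\alpha p(\rho_1)>1$, there is $K=K(\alpha,\rho_1)$ such that*
$$\operatorname{mmse}(u\mid z)\le K\operatorname{err}(z)+o_D(1),$$
*uniformly in $z$.*

*Proof.* Choose $\rho_0<\rho_1$ with $\alpha p(\rho_0)=1+4\gamma>1$. Put $\delta=\rho_1-\rho_0$ and $n=\lceil(1+\gamma)D\rceil$. For some constant $\lambda>0$, the following hold with probability tending to 1:

- (a) $\|u\|\le2\sqrt D$, and $I=\{i:|k_i|\le\rho_0\}$ has at least $(1+3\gamma)D$ elements.
- (b) $\sum_{i\in B}(c_i^\top h)^2\ge\lambda\|h\|^2$ for every $h$ and every set $B$ of $n$ tasks.

Statement (a) is the law of large numbers, applied given $u$. Statement (b) is erasure robustness (Wang, 2018). To verify it, recall that the least singular value of an $n\times D$ standard Gaussian matrix is at most $x$ with probability at most
$$\Big(\frac{e\sqrt n\,x}{n-D+1}\Big)^{n-D+1}$$
(Halko et al., 2011, Proposition A.3). For $x=\sqrt{2\lambda D}$ and small $\lambda$, this is at most $4^{-N}$. Take a union bound over the at most $2^N$ sets $B$. Then normalize the Gaussian rows, whose squared norms are all at most $2D$ with probability tending to 1.

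Let $\hat u$ minimize $\|[Cw]_{\rho_1}-z\|$ over $\|w\|\le2\sqrt D$, and put $h=\hat u-u$. On (a),
$$4\big\|z-[k]_{\rho_1}\big\|^2\ \ge\ Q:=\big\|[C\hat u]_{\rho_1}-[k]_{\rho_1}\big\|^2\ \ge\ \sum_{i\in I}\min\{(c_i^\top h)^2,\delta^2\}.\tag{7}$$
If at least $\gamma D$ indices in $I$ have $|c_i^\top h|>\delta$, then $Q\ge\gamma\delta^2D\ge\gamma\delta^2\|h\|^2/16$. Otherwise at least $n$ indices remain, and (b) gives $Q\ge\lambda\|h\|^2$.

The event that (a) or (b) fails contributes $o_D(1)$, by Cauchy–Schwarz and $\|h\|\le2\sqrt D+\|u\|$. ∎

*Proof of Theorem 3.1, point 2.* For any $\rho_1>\rho_c$, Proposition B.4 and (6) give $\Delta^+=O(\varepsilon^{1-\rho_1^2/\rho^2})$.

For the lower bound, take any affine tasks and $\rho_0<\rho_c$. Consider the agent that acts as the clipped agent at level $\rho_0$ with probability $\varepsilon^{1-\rho_0^2/\rho^2}$. Otherwise it stores $u$ and answers optimally. It is $\varepsilon$-optimal by (5). Lemma B.3 gives $\Delta^-\ge c\,\varepsilon^{1-\rho_0^2/\rho^2}$, with $c>0$ independent of $\varepsilon$.

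Let $\rho_0$ and $\rho_1$ tend to $\rho_c$. ∎

### B.4 The exact worst-case error

We begin with a scalar problem. For $0<v\le1$, let $\omega\sim\mathcal N(0,1-v)$ and $\xi\sim\mathcal N(0,1)$ be independent, and define
$$J(v,\rho)=\mathbb E\Big[\mathbb E\big[\xi\,\big|\,\omega,[\omega+\sqrt v\,\xi]_\rho\big]^2\Big].$$

**Lemma B.5.** *$J(v,\rho)$ equals the bracket in (3). It extends continuously to $v=0$ with $J(0,\rho)=p(\rho)$, and it increases with $v$. Consequently $v^*$ is well defined and continuous in $\rho$.*

*Proof.* Put $k=\omega+\sqrt v\,\xi\sim\mathcal N(0,1)$. Given $k$, we have $\xi\sim\mathcal N(\sqrt v\,k,1-v)$. When $|k|<\rho$, the value of $\xi$ is known, and this event contributes
$$\mathbb E[\xi^2\mathbf 1_{|k|<\rho}]=p(\rho)-2v\rho\phi(\rho).$$
With $a=(\rho-\omega)/\sqrt v$, the event $k\ge\rho$ contributes $\mathbb E[\phi(a)(a+\psi(a))]$. Since $\phi(a)/\sqrt v$ is the density of $k$ at $\rho$ given $\omega$, this equals
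$$\sqrt v\,\phi(\rho)\,\mathbb E[\xi+\psi(\xi)\mid k=\rho]=v\rho\phi(\rho)+\phi(\rho)B,$$
where $B=\sqrt v\,\mathbb E\psi(\sqrt v\,\rho+\sqrt{1-v}\,G)$. The event $k\le-\rho$ contributes the same amount. This proves the formula. Continuity follows because $\psi$ is continuous with linear growth.

For monotonicity, put $\tau=1/v-1$. Let $M(\tau,\theta)$ be the mean of the law proportional to $e^{\theta x-(1+\tau)x^2/2}$ on $x>0$. Let $m_2,m_3$ be its central moments, which grow at most polynomially in $\theta$. Then $B=\mathbb E\,M(\tau,-\rho+\sqrt\tau\,G)$. We have $\partial_\tau M=-\frac12m_3-Mm_2$ and $\partial_\theta^2M=m_3$, so
$$\frac{dB}{d\tau}=\mathbb E\big[\partial_\tau M+\tfrac12\partial_\theta^2M\big]=-\mathbb E[Mm_2]<0 .$$
Thus $1-v-\alpha J(v,\rho)$ decreases strictly from $1-\alpha p(\rho)$ to a negative value. This gives the claims about $v^*$. ∎

Next we smooth the clipped distances. For $\eta>0$, let $O_i=[k_i+\eta G_i]_\rho$, with independent standard normal $G_i$. Write $do$ for Lebesgue measure on $(-\rho,\rho)$ plus unit atoms at $\pm\rho$. The likelihood of one observation is
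$$P(o\mid k)=\frac1\eta\phi\Big(\frac{o-k}\eta\Big)\quad(|o|<\rho),\qquad P(\pm\rho\mid k)=\Phi\Big(\frac{\pm k-\rho}\eta\Big).$$
With primes denoting derivatives in $k$, the log-likelihood $\ell(k;o)$ satisfies
$$-\eta^{-2}\le\ell''\le0,\qquad|\ell'|\le(|k|+\rho+\eta)/\eta^2.\tag{8}$$
The posterior of $u$ is therefore proportional to $e^{-U}$, where
$$U(u)=\tfrac12\|u\|^2-\sum_i\ell(c_i^\top u;O_i),\qquad\nabla^2U\succeq I .$$

We use two standard facts about a law $\nu\propto e^{-U}$ with $\nabla^2U\succeq I$.

- **(F1)** $\operatorname{Var}_\nu f\le\int\|\nabla f\|^2d\nu$ (Brascamp & Lieb, 1976).
- **(F2)** For another such law $\tilde\nu\propto e^{-\tilde U}$, the Wasserstein distance satisfies $W_2(\nu,\tilde\nu)^2\le\int\|\nabla U-\nabla\tilde U\|^2d\tilde\nu$ (Bakry & Émery, 1985; Otto & Villani, 2000).

The distance $W_2$ bounds both the distance between the means and the difference between the square roots of the total variances.

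**Proposition B.6.** *As $D\to\infty$, $\operatorname{mmse}(u\mid O)$ converges to the unique zero $v_\eta(\rho)\in(0,1)$ of*
$$F(v)=1-v-\alpha J_\eta(v),\qquad J_\eta(v)=\frac v{v+\eta^2}\,J\Big(\frac{v+\eta^2}{1+\eta^2},\frac\rho{\sqrt{1+\eta^2}}\Big).$$
*Moreover, $v_\eta(\rho)\to v^*(\alpha,\rho)$ as $\eta\to0$.*

*Proof.* By Lemma B.5, $F$ is continuous and strictly decreasing, with $F(0)=1$ and $F(1)<0$. For each $v>0$, it tends to $1-v-\alpha J(v,\rho)$ as $\eta\to0$. This proves uniqueness and the last claim.

Let $V$ be the total posterior variance of $u$ divided by $D$. By (F1), $0\le V\le1$. It suffices to prove that $V\to v_\eta$ in probability.

*Step 1: an exact identity.* Integration by parts shows that the posterior mean of $(u-\mathbb E[u\mid C,O])^\top\nabla U(u)$ equals $D$. That is,
$$1-V=\frac1D\sum_{i=1}^NT_i,\qquad T_i=-\operatorname{Cov}\big(k_i,\ell'(k_i;O_i)\mid C,O\big).$$
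By (8) and (F1), $0\le T_i\le\eta^{-2}$. The tasks are exchangeable, so
$$\mathbb E[F(V)(1-V)]=\frac ND\,\mathbb E[F(V)T_N].\tag{9}$$

*Step 2: removing one task.* Let $\mathcal F$ be generated by $(c_i,O_i)_{i<N}$, and define $V^-$ like $V$, but given $\mathcal F$. By (F2) and (8),
$$D\,\mathbb E\big(\sqrt V-\sqrt{V^-}\big)^2\le\mathbb E\,\ell'(k_N;O_N)^2=O(1).$$
We may therefore replace $V$ by $V^-$ in (9), at cost $o_D(1)$.

Let $\nu$ be the law of $k_N$ given $(\mathcal F,c_N)$, and write $\nu(\cdot)$ for integration in $k$. Bayes' rule and $\int P'\,do=0$ give
$$\mathbb E[T_N\mid\mathcal F,c_N]=\mathcal J(\nu):=\int\frac{\nu(kP)\,\nu(P')}{\nu(P)}\,do .$$
On laws of variance at most 1, this expected covariance lies in $[0,\eta^{-2}]$ by (8).

The functional $\mathcal J$ is also weakly continuous on such laws. Along a weakly convergent sequence their second moments are bounded, so the integrand converges for each $o$. By Cauchy–Schwarz, its absolute value is at most $\big(\nu(k^2P)\,\nu(P'^2/P)\big)^{1/2}$. This is uniformly bounded, because $P$ and $P'^2/P$ are bounded.

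*Step 3: the law $\nu$ is asymptotically Gaussian.* Put $m=\mathbb E[u\mid\mathcal F]$ and $w=u-m$. Let $w'$ be an independent copy of $w$ given $\mathcal F$. By (F1),
$$\mathbb E\Big(\frac{\|w\|^2}D-V^-\Big)^2\le\frac4D,\qquad\mathbb E\Big(\frac{w^\top w'}D\Big)^2\le\frac1D,\qquad\mathbb E\Big(\frac{w^\top m}D\Big)^2\le\frac1D .$$
Since $\|u\|^2/D\to1$, it follows that $\|m\|^2/D-(1-V^-)\to0$ in probability.

The vector $c_N$ is independent of $(\mathcal F,w,w')$. Also $\mathbb E\,e^{\mathrm ic_N^\top a}-e^{-\|a\|^2/2D}\to0$, uniformly for $\|a\|^2/D$ bounded. Expanding the square, we get for each real $\zeta$
$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\zeta c_N^\top w}\mid\mathcal F,c_N\big]-e^{-\zeta^2V^-/2}\Big|^2\to0 .$$
Pass to any subsequence along which $V^-$ converges in law, to $V_\infty$ say. The law $\nu$ has mean $c_N^\top m$ and variance at most 1. Hence $(V^-,\nu)$ converges in law to $(V_\infty,\mathcal N(\omega,V_\infty))$, where $\omega\sim\mathcal N(0,1-V_\infty)$ given $V_\infty$.

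*Step 4: closing the equation.* For $\nu=\mathcal N(\omega,v)$, Gaussian integration by parts gives $\nu(kP)=\omega\nu(P)+v\nu(P')$. Hence
$$\mathcal J(\nu)=v\int\frac{\nu(P')^2}{\nu(P)}\,do .$$
The integral is the Fisher information about $\omega$ in the observation $o=[\omega+\sqrt{v+\eta^2}\,\xi]_\rho$, whose score is $\mathbb E[\xi\mid\omega,o]/\sqrt{v+\eta^2}$. Average over $\omega\sim\mathcal N(0,1-v)$ and rescale by $\sqrt{1+\eta^2}$. This gives $\mathbb E\,\mathcal J(\nu)=J_\eta(v)$.

The limit of (9) is therefore $\mathbb E[F(V_\infty)^2]=0$. So $V_\infty=v_\eta$ almost surely, along every such subsequence. ∎

An arbitrary agent does not follow this channel. We handle it by adding the noise to its reports ourselves.

**Proposition B.7.** *For all $\rho_1,\delta>0$ there is $\delta'>0$ such that, for every sequence of vectors $z$,*
$$\limsup_D\operatorname{err}(z)<\delta'\quad\Longrightarrow\quad\limsup_D\operatorname{mmse}(u\mid z)\le v^*(\alpha,\rho_1)+\delta .$$

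*Proof.* Fix $0<\rho_0<\rho_1$ and $0<\eta<1$. With $G\sim\mathcal N(0,I_N)$ independent of $(C,u,z)$, put
$$O=[k+\eta G]_{\rho_0},\qquad\tilde O=[z+\eta G]_{\rho_0}.$$
Let $m(o)$ be the posterior mean of $u$ given $C$ and $O=o$.

Our decoder is $m(\tilde O)$ when $\|C\|\le2+\sqrt\alpha$, and 0 otherwise. The second case has vanishing probability and contributes $o_D(1)$. The decoder uses only $(C,z)$ and independent randomness, so its error bounds $\operatorname{mmse}(u\mid z)$ from above.

Draw a fresh $u'$ from the posterior given $(C,O)$. Each $k_i'=c_i^\top u'$ is then marginally standard normal. By (F2),
$$\|m(O)-m(\tilde O)\|^2\le\|C\|^2\sum_i\mathbb E_{u'}\,d_i^2,\qquad d_i=\ell'(k_i';O_i)-\ell'(k_i';\tilde O_i).$$

Choose $i$ uniformly at random, and let $\beta>0$. Consider the event on which all three of the following hold:

- $\eta|G_i|<\rho_1-\rho_0$;
- $|z_i-[k_i]_{\rho_1}|\le\beta$;
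- $[k_i]_{\rho_1}+\eta G_i$ is at distance more than $\beta$ from $\pm\rho_0$.

The first condition gives $O_i=[[k_i]_{\rho_1}+\eta G_i]_{\rho_0}$. By the other two, $O_i$ and $\tilde O_i$ either equal the same endpoint, or are both interior and within $\beta$ of each other. In both cases $|d_i|\le\beta/\eta^2$.

The event fails with probability at most
$$q=e^{-(\rho_1-\rho_0)^2/2\eta^2}+\operatorname{err}(z)/\beta^2+2\beta/\eta .$$
By (8) and Cauchy–Schwarz, $\mathbb E d_i^2\le\eta^{-4}(\beta^2+K\sqrt q)$, where $K$ depends only on $\rho_0$. Take $\beta=\eta^{11}$ and $\delta'=\eta^{32}$. For large $D$ we then have $q=O(\eta^{10})$ and $\mathbb E d_i^2=O(\eta)$, with constants depending only on $\rho_0$ and $\rho_1$.

The triangle inequality and Proposition B.6 now give
$$\limsup_D\sqrt{\operatorname{mmse}(u\mid z)}\le\sqrt{v_\eta(\rho_0)}+O(\sqrt\eta).$$
Choose $\rho_0$ close to $\rho_1$, and then $\eta$ small. ∎

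*Proof of Theorem 3.1, point 1.* For $\rho_1<\rho$, the bound (6) tends to zero with $\varepsilon$, uniformly over $D$ and over agents. Proposition B.7 gives $\limsup_{\varepsilon\to0}\Delta^+\le v^*(\alpha,\rho_1)$. Let $\rho_1\uparrow\rho$.

For the lower bound, fix $\varepsilon$. Consider the agent that stores $O=[k+\eta G]_\rho$ and outputs $\Phi(O/s)$. Its regret does not depend on $D$ or $C$, since each $k_i$ is standard normal. By bounded convergence and (5), the regret is below $\varepsilon$ for all small $\eta$. Proposition B.6 gives $\Delta^-\ge v_\eta(\rho)$. Let $\eta\to0$. ∎

### B.5 Fixed sets of tasks

*Proof of Theorem 3.3.* Constants here may depend on $C$, $b$ and $s$. Define $R_0>0$ by
$$\frac{R_0^2}2=\frac{s^2}{s^2+\kappa^2}\log\frac1\varepsilon .$$
We show that $\Delta=e^{-R_0^2/2+O(R_0)}$.

*Upper bound.* Put $\rho_1=\kappa R_0+\sqrt{1+s^2}\max_i|b_i|+1$, and take $z$ as in (6). Let $\hat u$ minimize $\|[Cw-\sqrt{1+s^2}\,b]_{\rho_1}-z\|$ over $\|w\|\le R_0$. Put $h=\hat u-u$.

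If $\|u\|\le R_0$, the definition of $\kappa$ gives a basis of tasks with $|k_i|\le\rho_1-1$. As in (7),
$$4\|z-[k]_{\rho_1}\|^2\ge\min\{\lambda\|h\|^2,1\},$$
where $\lambda>0$ is the least squared singular value over all bases of tasks. In this case also $\|h\|\le2R_0$. If instead $\|u\|>R_0$, then $\|h\|\le2\|u\|$. By (6),
$$\Delta\le O(R_0^2)\,\varepsilon\,e^{\rho_1^2/2s^2}+4\,\mathbb E\big[\|u\|^2\mathbf 1_{\|u\|>R_0}\big]=e^{-R_0^2/2+O(R_0)}.$$

*Lower bound.* Let $\theta$ attain the maximum that defines $\kappa$. The normals with $|c_i^\top\theta|<\kappa$ do not span $\mathbb R^D$, so some unit vector $\zeta$ is orthogonal to all of them. For large $R$, put
$$A=\{R\theta+a\zeta+w:\ |a|\le1,\ w\perp\zeta,\ \|w\|\le1\}.$$
Outside $A$, the agent stores $u$ and answers optimally. On $A$, it stores only $w$ and the fact that $u\in A$, and answers as if $a=0$.

The density of $u$ on $A$ is $e^{-R^2/2+O(R)}$. Since $a$ is discarded, the mmse is at least $e^{-R^2/2-O(R)}$.

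Tasks with $c_i\perp\zeta$ incur no regret. Every other task has $|c_i^\top\theta|\ge\kappa$, and on $A$ its true and reported distances are both $Rc_i^\top\theta+O(1)$. The true and reported probabilities $q,q'$ of the less likely label therefore lie between $e^{-O(R^2)}$ and $e^{-\kappa^2R^2/2s^2+O(R)}$. Since $\mathrm{kl}(q,q')\le q\log(1/q')+2q'$, the regret is at most
$$e^{-(1+\kappa^2/s^2)R^2/2+O(R)} .$$
This is at most $\varepsilon$ when $R$ exceeds $R_0$ by a sufficiently large constant. ∎

### B.6 General priors and noise distributions

*Proof of Theorem 3.4.*

*Step 1: the confidences keep their Gaussian form.* We claim that
$$\mathbb E\big(Y_i^*-\Phi(c_i^\top u/s)\big)^2=o_D(1).\tag{10}$$
This is an instance of the Gaussian behavior of random projections (Diaconis & Freedman, 1984).

Given the observations, draw $x,x'$ from the posterior and $\tilde x,\tilde x'$ from $\mathcal N(m,\frac{s^2}{1+s^2}I_D)$, all independently. Given the observations and $c_i$, the events $c_i^\top x>0$ and $c_i^\top\tilde x>0$ have probabilities $Y_i^*$ and $\Phi(c_i^\top u/s)$. The left side of (10) thus equals
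$$\Gamma(x,x')-2\Gamma(x,\tilde x)+\Gamma(\tilde x,\tilde x'),$$
where
$$\Gamma(a,a')=\Pr(c_i^\top a>0,\ c_i^\top a'>0).$$
Given nonzero $a$ and $a'$, this probability is $(\pi-\angle(a,a'))/2\pi$. Each of the three pairs has i.i.d. coordinates, with second moments 1 and cross moment $\mathbb E m_j^2$. By the law of large numbers, the three angles converge in probability to the same constant. This proves (10).

*Step 2: upper bounds.* The map $y\mapsto[s\Phi^{-1}(y)]_{\rho_1}$ is uniformly continuous on $[0,1]$. By Lemma B.1(ii) and (10), the bound (6) therefore holds with $k=Cu$, up to $o_D(1)$.

It remains to replace $u$ by a Gaussian vector. Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^D$, and let $W$ be an independent Haar orthogonal matrix. Put
$$\tilde u=\chi\,Wu/\|u\|,\qquad\tilde C=CW^\top,$$
reading $u/\|u\|$ as a fixed unit vector if $u=0$. Then $\tilde u$ is standard Gaussian, and $\tilde C$ is an independent matrix of random tasks.

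Both $\chi^2/D$ and $\|u\|^2/D$ tend to 1 in $L^1$. Hence
$$\frac1N\mathbb E\|\tilde C\tilde u-Cu\|^2=\frac1D\mathbb E\|W^\top\tilde u-u\|^2=o_D(1).$$
Apply Propositions B.4 and B.7 to $(\tilde C,\tilde u,z)$, and rotate the resulting estimates back by $W^\top$. This proves point 1.

*Step 3: lower bounds.* Now let the noise be Gaussian, with $s_0^2=\sigma^2/t$, and write $\mathsf h$ for differential entropy. The coordinate $m_j$ is a smooth increasing function of the sample mean $\mu_j$, with derivative $\operatorname{Var}(x_j^*\mid\mu_j)/s_0^2$. A change of variables and the Gaussian maximum entropy bound give
$$\mathsf h(m_j)\ge\mathsf h(\mu_j)+2\mathsf h(x_j^*\mid\mu_j)-\log(2\pi es_0^2)=2\mathsf h(x_j^*)-\mathsf h(\mu_j).$$
This inequality is due to Atalik et al. (2021).

The Bayes error is positive and nondecreasing in $s_0$, so $s\to0$ forces $s_0\to0$. Thus $\mathsf h(\mu_j)$ is bounded above, and $\mathsf h(u_j)\ge\mathsf h(m_j)$ is bounded below. Since $\mathbb E u_j^2=1$, the relative entropy of $u$ with respect to $\mathcal N(0,I_D)$ is at most $K_0D$, with one constant $K_0$ for all small $\varepsilon$.

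Fix $\rho_0$ with $\alpha p(\rho_0)<1$. Consider the agent that stores $[Cu]_{\rho_0}$ and outputs $\Phi([Cu]_{\rho_0}/s)$. Its outputs are bounded away from 0 and 1, uniformly in $D$. By (10) and Lemma B.1(i), it satisfies the regret bound (5) for large $D$.

Let $S$ record whether each coordinate of $Cu$ is clipped above, clipped below or unclipped, so that $H(S\mid C)\le N\log3$. Let $\Pi_S$ project onto the span of the unclipped normals. We have $\Pr(|c_i^\top u|<\rho_0)\to p(\rho_0)$. Lemma B.2, applied given $C$, yields
$$\lambda\operatorname{mmse}(u\mid[Cu]_{\rho_0})\ge\big(1-\alpha p(\rho_0)\big)\log(1+\lambda)-2K_0-2\alpha\log3-o_D(1).$$
For large $\lambda$, this bounds the mmse below by a positive constant independent of $\varepsilon$.

If $\alpha p(\rho)<1$, take $\rho_0=\rho$. If $\alpha p(\rho)>1$, mix this agent with the optimal one as in B.3, and let $\rho_0\uparrow\rho_c$. This proves point 2. ∎
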